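# When does a transition model help in learning a policy? Sharp sample complexity for sparse Boltzmann Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning a stationary policy that, under the true dynamics of a Markov Decision Process, earns nearly the average reward of an observed agent for every bounded reward function. As in the work of Xu, Zhu and Paschalidis, the data are i.i.d. stationary tuples. The policy is a Boltzmann function of $r$ out of $n$ features, and the transition probabilities are a Boltzmann function of $l$ out of $N$ features. Suppose that $r\le\sqrt n$, $l\le\sqrt N$, the coefficients are bounded, and every model in the class has condition number at most $\kappa$, where $\kappa\ge3$. We prove that the minimax number of samples for small regret $\varepsilon$, at constant confidence, is
$$\frac{r\log n+\kappa\min\{r\log n,\ l\log N\}}{\varepsilon^2}$$
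up to universal constants. A method that fits the policy without the transition features, as theirs does, needs order $\kappa r\log n/\varepsilon^2$ samples. The lower bound comes from an example in which the agent's actions exactly offset the unknown part of the dynamics. The estimator that attains it is not claimed to be computationally efficient.

**Keywords:** Policy learning; Transition dynamics; Condition number; Minimax lower bounds

## 1. Introduction

Records of an agent operating in a Markov Decision Process (MDP) carry information about two objects: the agent's policy and the response of the system. Xu, Zhu and Paschalidis [1] model both by sparse Boltzmann functions and fit them with two separate $\ell_1$-constrained logistic regressions. They bound the regret by a constant times the square root of the excess log-loss, multiplied by a condition number of the estimated Markov chain. The number of samples they require is logarithmic in the number of features and polynomial in the other parameters.

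Two performance measures appear in [1]. Its Theorem 5.3 concerns the learned policy under the *learned* dynamics. Its experiments run the learned policy under the *true* dynamics. We study the second measure, which describes what happens when the policy is put to use.

For this measure, the algorithm of [1] gains nothing from its transition model once the policy features are fixed. Yet the transition model may be much simpler than the policy. In healthcare, for example, prescriptions may depend on many patient attributes while the course of a disease depends on few. We determine how many samples such a model can save.

### 1.1. Related Work

The analysis in [1] extends that of Hanawal et al. [2], who learn only the policy. Xu, Li and Yu [3] compare policy fitting with distribution matching in discounted MDPs. Foster, Block and Misra [4] analyze maximum likelihood policy fitting from complete trajectories using the Hellinger distance. For tabular episodic MDPs with deterministic experts, Rajaraman et al. [5,6] show that exact knowledge of the dynamics improves the optimal dependence on the horizon. Li, Zhou and Zhang [7] give variance-dependent upper and lower bounds for a model-based learner that can also interact with the system.

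The closest work is that of Chang et al. [8]. They match the agent's state-action distribution in a learned model, treating model uncertainty pessimistically. Per time step, their bound is the horizon times the model error, plus a term governed by the complexity of a class of cost functions. For the class of all bounded costs, that complexity grows with the number of states. Our last algorithmic step follows their idea, with likelihood confidence sets as in [9].

To our knowledge, none of these works determines how the complexities of the policy and of the dynamics combine when only the agent's data are available. The sources of our technical tools are credited where the tools are used.

### 1.2. Contributions

Under the assumptions in the abstract, stated precisely in (3) below, we establish matching upper and lower bounds on the sample complexity (Theorem 6.2). At constant confidence there are three regimes.

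| Complexity of the dynamics | Minimax number of samples |
|---|---|
| $l\log N\le (r\log n)/\kappa$ | $r\log n/\varepsilon^2$ |
| $(r\log n)/\kappa\le l\log N\le r\log n$ | $\kappa\, l\log N/\varepsilon^2$ |
| $r\log n\le l\log N$ | $\kappa\, r\log n/\varepsilon^2$ |

In the middle regime, the cost of learning the *policy* is set by the complexity of the *dynamics*. The algorithm of [1] requires order at least $\kappa r\log n/\varepsilon^2$ samples in all three regimes.

Our upper bound does not depend on the numbers of states, actions or successors. Like the bound in [1], it can be stated with a condition number determined by the data (Theorem 5.4). We also show that the saving relies on the i.i.d. sampling assumed in [1]. From one trajectory, order $\kappa r\log n/\varepsilon^2$ transitions are necessary even with known dynamics, provided $n\ge256r$ (Proposition 6.3).

Section 2 formulates the problem and Section 3 describes the estimator. Section 4 analyzes its confidence sets, and Section 5 bounds its regret. Section 6 presents the example and the lower bounds. Section 7 concludes.

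**Notational conventions:** A prime denotes transpose, $\mathbf e$ is the all-ones vector, and logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. For nonnegative vectors, $h(p,q)=\|\sqrt p-\sqrt q\|_2$. For probability vectors we use the following standard facts: $\|p-q\|_1\le2h(p,q)$; $h^2$ is convex and is at most the Kullback–Leibler (KL) divergence; and $h$ does not increase under marginalization.

## 2. Problem Formulation

A *structure* consists of finite state and action sets $\mathcal S,\mathcal A$, successor sets $\mathcal N_s\subseteq\mathcal S$, and features $\phi(s,a)\in[0,1]^n$ and $\psi(s,a,q)\in[0,1]^N$, with $n,N\ge2$. It defines
$$\mu_\theta(a|s)=\frac{e^{\theta'\phi(s,a)}}{\sum_{b\in\mathcal A}e^{\theta'\phi(s,b)}},\qquad P_\xi(q|s,a)=\frac{e^{\xi'\psi(s,a,q)}}{\sum_{y\in\mathcal N_s}e^{\xi'\psi(s,a,y)}},\quad q\in\mathcal N_s. \tag{1}$$
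Fix $K\ge1$ and integers $1\le r\le n$ and $1\le l\le N$. Let $\Theta$ be the set of vectors in $[-K,K]^n$ with at most $r$ nonzero entries. Let $\Xi$ be the set of vectors in $[-K,K]^N$ with at most $l$ nonzero entries.

We assume that the graph with edges $s\to q$, $q\in\mathcal N_s$, is strongly connected. Every stationary randomized policy $\mu$ then induces an irreducible transition matrix $\mathbf M_{\xi,\mu}$ on $\mathcal S$. Denote its stationary distribution by $\pi_{\xi,\mu}$, and put $\eta_{\xi,\mu}(s,a)=\pi_{\xi,\mu}(s)\mu(a|s)$. We write $\theta$ for $\mu_\theta$ in subscripts and arguments.

**Definition 1.** For a matrix $\mathbf B$ with equal row sums, let $\tau(\mathbf B)=\max\{\|v'\mathbf B\|_1: v'\mathbf e=0,\ \|v\|_1\le1\}$. The *condition number* of $(\xi,\theta)$ is
$$\kappa(\xi,\theta)=\max\{1,\tau(\mathbf Z_{\xi,\theta})\},\qquad \mathbf Z_{\xi,\theta}=(\mathbf I-\mathbf M_{\xi,\theta}+\mathbf e\pi_{\xi,\theta}')^{-1}.$$
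A structure is *$\kappa$-conditioned* if $\kappa(\xi,\theta)\le\kappa$ on $\Xi\times\Theta$.

The quantity $\tau(\mathbf Z)$ is the smallest of the four condition numbers allowed in [1].

The true parameters are $(\xi^*,\theta^*)\in\Xi\times\Theta$, with stationary distributions $\pi^*$ and $\eta^*$. A *learner* receives the structure and $m$ i.i.d. tuples $(s_i,a_i,q_i)$ with law $\eta^*(s,a)P_{\xi^*}(q|s,a)$. It does not see the reward. It may randomize, and it returns a stationary policy $\mu$, not necessarily of the form (1). A learner is *model-free* if it does not use $\psi$. The policy estimator of [1] is model-free.

**Definition 2.** The regret of $\mu$ for a reward $R$, and its worst-case regret, are
$$\mathrm{Reg}_R(\mu)=\sum_{s,a}[\eta^*(s,a)-\eta_{\xi^*,\mu}(s,a)]R(s,a),\qquad \mathrm{Reg}(\mu)=\max_{|R|\le1}\mathrm{Reg}_R(\mu)=\|\eta^*-\eta_{\xi^*,\mu}\|_1. \tag{2}$$

The proof of the regret bound in [1] likewise covers all bounded rewards simultaneously.

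Let $m^*$ be the least $m$ for which some learner achieves $\mathrm{Reg}\le\varepsilon$ with probability at least $1-\delta$, for every $\kappa$-conditioned structure and all true parameters. Define $m^*_{\rm mf}$ in the same way for model-free learners. We determine both quantities in the range
$$r\le\sqrt n,\quad l\le\sqrt N,\quad K\le\min\{n,N\},\quad \kappa\ge3,\quad 0<\varepsilon\le\tfrac1{120},\quad 0<\delta\le\tfrac18. \tag{3}$$

## 3. Estimating the Policy with the Help of the Transition Model

The conditional likelihoods of actions and next states do not use the fact that the frequencies of the observed states also depend on the parameters. Our estimator uses it to estimate $\eta^*$. It then chooses a policy that reproduces this estimate as well as possible under every plausible transition model.

Put $m_0=\lfloor m/2\rfloor$ and
$$\Gamma_\theta=32\log\frac{12r(3200n^2K)^r}{\delta},\qquad \Gamma_\xi=32\log\frac{12l(3200N^2K)^l}{\delta},$$
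$$\rho_\theta=4\sqrt{\Gamma_\theta/m_0},\qquad \rho_\xi=4\sqrt{\Gamma_\xi/m_0},\qquad \rho=\rho_\theta+\rho_\xi .$$

**Algorithm 1.**

*Initialization.* Split the data into two sets $\mathcal X_1,\mathcal X_2$ of size $m_0$.

*Training phase.* Let $\hat\Theta$ contain those $\theta\in\Theta$ for which $\sum_{\mathcal X_1}\log\mu_\theta(a_i|s_i)$ is within $\Gamma_\theta$ of its maximum over $\Theta$. Define $\hat\Xi\subseteq\Xi$ in the same way from $\sum_{\mathcal X_1}\log P_\xi(q_i|s_i,a_i)$ and $\Gamma_\xi$. Choose any $\hat\xi\in\hat\Xi$. Let $\mathcal E$ be a maximal subset of $\{\eta_{\hat\xi,\theta}:\theta\in\hat\Theta\}$ whose pairwise $\ell_1$ distances exceed $\rho$.

*Validation phase.* Let $\mathcal Y$ consist of the sets $\{(s,a):\eta_1(s,a)>\eta_2(s,a)\}$ with $\eta_1,\eta_2\in\mathcal E$. Let $\bar\eta$ be the empirical state-action distribution of $\mathcal X_2$. Choose
$$\hat\eta\in\arg\min_{\eta\in\mathcal E}\ \max_{Y\in\mathcal Y}|\eta(Y)-\bar\eta(Y)|.$$

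*Policy selection.* Return
$$\hat\theta\in\arg\min_{\theta\in\hat\Theta}\ \max_{\xi\in\hat\Xi}\|\eta_{\xi,\theta}-\hat\eta\|_1. \tag{4}$$

By compactness and continuity, $\mathcal E$ is finite and all extrema are attained. The algorithm does not need to know $\kappa$.

## 4. Generalization Guarantees

In this section we show that $\hat\Theta$ and $\hat\Xi$ contain the true parameters and have small radius. We follow the classical method of localized likelihood bounds [10].

For a distribution $\nu$ on states and nonnegative functions $f(a|s)$ and $g(a|s)$, define the pseudometric
$$d_\nu(f,g)^2=\sum_s\nu(s)\,h^2\big(f(\cdot|s),g(\cdot|s)\big).$$
Define $d_\eta(\xi_1,\xi_2)$ for transition models by averaging over $(s,a)\sim\eta$. In this section $d=d_{\pi^*}$. For $\theta,u\in\mathbb R^n$, put
$$z_{\theta,u}(s,a)=u'\Big(\phi(s,a)-\sum_b\mu_\theta(b|s)\phi(s,b)\Big),$$
$$V_\theta(u)=\sum_{s,a}\pi^*(s)\mu_\theta(a|s)z_{\theta,u}(s,a)^2,\qquad g_{\theta,u}=\mu_\theta e^{z_{\theta,u}}.$$
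Thus $V_\theta$ is a positive semidefinite quadratic form.

**Lemma 4.1.** *If $\|u\|_1\le1$, then:*

(a) *$V_{\theta+u}(v)\le eV_\theta(v)$ for all $v$;*

(b) *$V_\theta(u)/9\le d(\theta,\theta+u)^2\le V_\theta(u)$, and $h(\mu_\theta(\cdot|s),\mu_{\theta+u}(\cdot|s))\le\|u\|_1$ for every $s$;*

(c) *$\sum_{s,a}\pi^*(s)g_{\theta,u}(a|s)\le1+V_\theta(u)$ and $d(\mu_\theta,g_{\theta,u})^2\le V_\theta(u)$.*

**Proof.** Fix $s$, write $z=z_{\theta,u}(s,\cdot)$, and take expectations under $\mu_\theta(\cdot|s)$. The values of $z$ lie in an interval of length $\|u\|_1$. Hence both $z$ and $w=\log(\mu_{\theta+u}/\mu_\theta)=z-\log\mathbb Ee^z$ are bounded in absolute value by $\|u\|_1$. In particular $\mu_{\theta+u}\le e\mu_\theta$. This gives (a), because a variance is the least mean squared deviation from a constant.

For $|t|\le1$ we have $e^t\le1+t+t^2$ and $|t|/3\le|e^{t/2}-1|\le|t|$. The squared distance $h^2=\mathbb E(e^{w/2}-1)^2$ between the two action distributions therefore satisfies
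$$\tfrac19\mathbb Ez^2\le\tfrac19\mathbb Ew^2\le h^2\le-\mathbb Ew=\log\mathbb Ee^z\le\mathbb Ez^2\le\|u\|_1^2.$$
Also $\mathbb Ee^z\le1+\mathbb Ez^2$ and $\mathbb E(e^{z/2}-1)^2\le\mathbb Ez^2$. Averaging over $s$ proves (b) and (c). □

**Lemma 4.2.** *Let $t>0$ and $0<\lambda\le1$. The ball $\{\theta\in\Theta:d(\theta^*,\theta)\le t\}$ is a union of at most $(200n^2K/\lambda)^r$ cells. Each cell is contained in a set $\vartheta+\mathrm{conv}(\mathcal U)$, where $|\mathcal U|=2r$ and*
$$\|u\|_1\le\lambda,\qquad V_\vartheta(u)\le\lambda^2t^2\qquad\text{for all }u\in\mathrm{conv}(\mathcal U). \tag{5}$$

**Proof.** Cover $\Theta$ by at most $\binom nr(3rK)^r$ cubes of side at most $1/r$, each lying in an $r$-dimensional coordinate subspace. In a cube that meets the ball, fix a point $\theta_0$ of the intersection. Give the subspace the Euclidean norm
$$|u|^2=r\|u\|_2^2+eV_{\theta_0}(u)/t^2.$$
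By Lemma 4.1(b), every $\theta$ in the intersection satisfies $|\theta-\theta_0|^2\le1+36e<100$.

Take a maximal $(\lambda/\sqrt r)$-separated subset of the intersection in this norm. By comparing volumes, it has at most $(21\sqrt r/\lambda)^r$ points. These are the centers $\vartheta$. The cell of $\vartheta$ is the part of the intersection within distance $\lambda/\sqrt r$ of it.

Let $\mathcal U$ consist of $\pm\lambda$ times the vectors of an orthonormal basis for $|\cdot|$. Its convex hull contains the ball of radius $\lambda/\sqrt r$ and lies in the ball of radius $\lambda$. Now (5) follows from $\|u\|_1\le|u|$ and from $V_\vartheta(u)\le eV_{\theta_0}(u)\le t^2|u|^2$. The count follows from $\binom nr\le(en/r)^r$. □

The number of cells does not depend on $t$. This is why no factor $\log m$ appears below.

**Theorem 4.3.** *With probability at least $1-\delta/3$, we have $\theta^*\in\hat\Theta$ and $d_{\pi^*}(\theta^*,\theta)\le\rho_\theta$ for all $\theta\in\hat\Theta$.*

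**Proof.** For a positive function $f$, let $\Lambda(f)=\sum_{\mathcal X_1}\log[f(a_i|s_i)/\mu_{\theta^*}(a_i|s_i)]$. For $j\ge0$, apply Lemma 4.2 with $\lambda=1/16$ and radius $t_j=2^j\sqrt{\Gamma_\theta/m_0}$. For each $j$ there are at most $Q=2r(3200n^2K)^r$ pairs $(\vartheta,u)$ with $u\in\mathcal U$.

Concavity gives $\log\mu_\theta\le\log\mu_\vartheta+z_{\vartheta,\theta-\vartheta}$, and the right side is affine in $\theta$. Consequently, on each cell,
$$\Lambda(\mu_\theta)\le\max_{u\in\mathcal U}\Lambda(g_{\vartheta,u}).$$
For $g=g_{\vartheta,u}$, independence and Lemma 4.1(c) give
$$\mathbb Ee^{\Lambda(g)/2}=\Big(\sum_{s,a}\pi^*\sqrt{\mu_{\theta^*}g}\Big)^{m_0}\le\exp\Big\{\frac{m_0}2\Big(\frac{t_j^2}{256}-d(\mu_{\theta^*},g)^2\Big)\Big\}. \tag{6}$$
For $j=0$, Markov's inequality yields $\Pr\{\Lambda(g)\ge\Gamma_\theta\}\le e^{-\Gamma_\theta/32}$.

For $j\ge1$, consider only cells that contain a point $\theta$ with $d(\theta^*,\theta)>t_j/2$. By (5) and Lemma 4.1, both $\mu_\theta$ and $g$ are within $t_j/16$ of $\mu_\vartheta$. Hence $d(\mu_{\theta^*},g)\ge3t_j/8$, and (6) is at most $e^{-m_0t_j^2/16}$. It follows that
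$$\Pr\{\Lambda(g)\ge-m_0t_j^2/16\}\le e^{-4^j\Gamma_\theta/32}.$$

The total probability of all these events is at most $Q\sum_{j\ge0}(\delta/(6Q))^{4^j}\le\delta/3$. Outside them, $\Lambda(\mu_\theta)\le\Gamma_\theta$ throughout $\Theta$, so $\theta^*\in\hat\Theta$. Moreover, $\Lambda(\mu_\theta)\le-m_0d(\theta^*,\theta)^2/16$ whenever $d(\theta^*,\theta)>t_0$. Every $\theta\in\hat\Theta$ has $\Lambda(\mu_\theta)\ge-\Gamma_\theta$, and therefore $d(\theta^*,\theta)\le4t_0=\rho_\theta$. □

These proofs use only the Boltzmann form, and they allow the set of outcomes to depend on the conditioning variable. Replacing $s$ by $(s,a)$ and $\mathcal A$ by $\mathcal N_s$ gives the following.

**Corollary 4.4.** *With probability at least $1-\delta/3$, we have $\xi^*\in\hat\Xi$ and $d_{\eta^*}(\xi^*,\xi)\le\rho_\xi$ for all $\xi\in\hat\Xi$.*

## 5. Bounds on Regret

We need two known results and a perturbation bound.

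**Lemma 5.1** ([11]). *For a stochastic matrix $\mathbf G$ and probability vectors $p,q$, we have $h^2(p'\mathbf G,q'\mathbf G)\le\tau(\mathbf G)h^2(p,q)$.*

**Lemma 5.2** (Yatracos' minimum distance estimate; [12, Ch. 6]). *The validation phase satisfies*
$$\|\hat\eta-\eta^*\|_1\le3\min_{\eta\in\mathcal E}\|\eta-\eta^*\|_1+4\max_{Y\in\mathcal Y}|\bar\eta(Y)-\eta^*(Y)|.$$

The next lemma has $\sqrt\kappa$ where the argument of [1] has $\kappa$. Square-root behavior of this kind is known in related settings [4,13]. It rests on approximate subadditivity of $h^2$ along a path [14], of which we include a short proof.

**Lemma 5.3.** *Let $(\xi_i,\theta_i)$, $i=1,2$, have stationary distributions $\pi_i,\eta_i$, and suppose $\kappa(\xi_2,\theta_2)\le\kappa$. Then*
$$h(\pi_1,\pi_2)\le h(\eta_1,\eta_2)\le18\sqrt\kappa\,\big[d_{\pi_1}(\theta_1,\theta_2)+d_{\eta_1}(\xi_1,\xi_2)\big].$$

**Proof.** Use the index $i$ for all objects of the $i$th model. Put $\zeta(s)=h(M_1(\cdot|s),M_2(\cdot|s))$ and $\bar\zeta^2=\sum_s\pi_1(s)\zeta(s)^2$. Marginalizing over the action, and applying the triangle inequality through the law $\pi_1\mu_1P_2$, gives
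$$\bar\zeta\le h(\pi_1\mu_1P_1,\pi_1\mu_2P_2)\le d_{\eta_1}(\xi_1,\xi_2)+d_{\pi_1}(\theta_1,\theta_2).$$

We first compare paths. Let $F(x)=x$ on $[0,1]$ and $F(x)=2-1/x$ for $x\ge1$. This function is continuously differentiable. It satisfies $0\le F(x)\le\min\{x,2\}$, $0\le x\dot F(x)\le1$, and $x^2|\ddot F(x)|\le2$ for $x\ne1$. For all $x,y\ge0$,
$$F(xy)\ge F(x)+x\dot F(x)(y-1)-8(y-1)^2. \tag{7}$$
For $y\ge1/2$ this follows from Taylor's formula in $y$. For $y<1/2$ the right side is nonpositive.

Run the first chain from $s_0\sim\pi_1$, and put $y_j=\sqrt{M_2(s_j|s_{j-1})/M_1(s_j|s_{j-1})}$. Given the past, $y_j-1$ has mean $-\zeta(s_{j-1})^2/2$ and second moment $\zeta(s_{j-1})^2$. Applying (7) successively gives
$$\mathbb E[y_1\cdots y_j]\ge\mathbb EF(y_1\cdots y_j)\ge1-\tfrac{17}2j\bar\zeta^2.$$
The squared Hellinger distance between the two path laws started from $\pi_1$ equals $2-2\mathbb E[y_1\cdots y_j]$. Hence $h^2(\pi_1',\pi_1'\mathbf M_2^j)\le17j\bar\zeta^2$.

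Now let $t=\lceil8\kappa\rceil$ and $\mathbf G=t^{-1}\sum_{j=0}^{t-1}\mathbf M_2^j$. Convexity gives $h^2(\pi_1',\pi_1'\mathbf G)\le68\kappa\bar\zeta^2$. If $v'\mathbf e=0$, then $v'=v'\mathbf Z_2(\mathbf I-\mathbf M_2)$, so $t\,v'\mathbf G=v'\mathbf Z_2(\mathbf I-\mathbf M_2^t)$. Thus $\tau(\mathbf G)\le2\kappa/t\le1/4$. Since $\pi_2'\mathbf G=\pi_2'$, Lemma 5.1 gives
$$h(\pi_1,\pi_2)\le\sqrt{68\kappa}\,\bar\zeta+\tfrac12h(\pi_1,\pi_2).$$
Therefore $h(\pi_1,\pi_2)\le17\sqrt\kappa\,\bar\zeta$. Finally, the triangle inequality through $\pi_1\mu_2$ gives $h(\eta_1,\eta_2)\le d_{\pi_1}(\theta_1,\theta_2)+h(\pi_1,\pi_2)$. □

We can now bound the regret of Algorithm 1. This result does not require (3).

**Theorem 5.4.** *Let $m\ge2$, $0<\delta<1$, and $\hat\kappa=\max_{\hat\Xi\times\hat\Theta}\kappa(\xi,\theta)$. For every structure and all true parameters, with probability at least $1-\delta$,*
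$$\mathrm{Reg}(\hat\theta)\le C\sqrt{\frac{r\log(nK)+\hat\kappa\big[\min\{r\log(nK),\,l\log(NK)\}+\log(1/\delta)\big]}{m}}.$$

**Proof.** Condition on a training set $\mathcal X_1$ for which the conclusions of Theorem 4.3 and Corollary 4.4 hold. This fixes $\hat\kappa$ and $\mathcal E$. We bound the regret in two ways. Lemma 5.3, with the true model as the first pair, gives
$$\max_{\theta\in\hat\Theta}\mathrm{Reg}(\theta)\le36\sqrt{\hat\kappa}\,\rho_\theta,\qquad \max_{\xi\in\hat\Xi}\|\eta_{\xi,\theta^*}-\eta^*\|_1\le36\sqrt{\hat\kappa}\,\rho_\xi. \tag{8}$$
The first inequality applies to $\hat\theta$ and is our first bound.

For the second bound, we begin with the size of $\mathcal E$. Apply Lemma 4.2 with $t=\rho_\theta$ and $\lambda=1/(1400\hat\kappa)$. Let $\theta_1,\theta_2\in\hat\Theta$ lie in the same cell, and put $\gamma(s)=h(\mu_{\theta_1}(\cdot|s),\mu_{\theta_2}(\cdot|s))$. By (5) and Lemma 4.1(b),
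$$\|\gamma\|_\infty\le2\lambda,\qquad\|\sqrt{\pi^*}\,\gamma\|_2\le2\lambda\rho.$$
For $\pi_1=\pi_{\hat\xi,\theta_1}$, Lemma 5.3 gives $h(\pi^*,\pi_1)\le18\sqrt{\hat\kappa}\rho$. Hence
$$d_{\pi_1}(\theta_1,\theta_2)=\|\sqrt{\pi_1}\,\gamma\|_2\le\|\sqrt{\pi^*}\,\gamma\|_2+h(\pi^*,\pi_1)\|\gamma\|_\infty\le38\lambda\sqrt{\hat\kappa}\,\rho.$$
A further application of Lemma 5.3 yields $\|\eta_{\hat\xi,\theta_1}-\eta_{\hat\xi,\theta_2}\|_1\le1368\lambda\hat\kappa\rho<\rho$. Each cell therefore contributes at most one element to $\mathcal E$. Since $r\log\hat\kappa\le r\log r+\hat\kappa$, we obtain
$$\log|\mathcal E|\le r\log(Cn^2K\hat\kappa)\le Cr\log(nK)+\hat\kappa.$$

Next we bound the error of $\hat\eta$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$ over $\mathcal X_2$,
$$\max_{Y\in\mathcal Y}|\bar\eta(Y)-\eta^*(Y)|\le\sqrt{\frac{\log(6|\mathcal E|^2/\delta)}{2m_0}}\le C(\rho_\theta+\sqrt{\hat\kappa}\rho_\xi).$$
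By maximality, $\mathcal E$ contains a point within $\rho$ of $\eta_{\hat\xi,\theta^*}$. Lemma 5.2 and (8) then give $\|\hat\eta-\eta^*\|_1\le C(\rho_\theta+\sqrt{\hat\kappa}\rho_\xi)$.

Finally, we use $\xi^*\in\hat\Xi$, then $\theta^*\in\hat\Theta$ together with (4), and then (8):
$$\begin{aligned}\mathrm{Reg}(\hat\theta)&\le\max_{\xi\in\hat\Xi}\|\eta_{\xi,\hat\theta}-\hat\eta\|_1+\|\hat\eta-\eta^*\|_1\\&\le\max_{\xi\in\hat\Xi}\|\eta_{\xi,\theta^*}-\eta^*\|_1+2\|\hat\eta-\eta^*\|_1\\&\le C(\rho_\theta+\sqrt{\hat\kappa}\rho_\xi).\end{aligned}$$
The smaller of the two bounds is at most $C(\rho_\theta+\sqrt{\hat\kappa}\min\{\rho_\theta,\rho_\xi\})$. Substituting the values of $\rho_\theta$ and $\rho_\xi$ completes the proof. □

## 6. Lower Bounds

Throughout this section we assume (3) and put $\Delta=40\varepsilon\le1/3$.

### 6.1. A Disease Progression Example

A patient of type $x$ receives a treatment $a\in\{\pm1\}$ and has an outcome $y\in\{\pm1\}$ that persists for a long time. Each type has an unknown predisposition, encoded by a sign $\sigma(x)$. The physician offsets this predisposition exactly, so all types have the same outcome distribution. Only the rare records of a treatment decision reveal anything about $\sigma$.

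**States.** The set of types consists of $k$ blocks of equal size. Let $\mathcal W$ be a set of sign patterns on one block, so that $\sigma\in\mathcal W^k$ assigns a sign to every type. We write $\langle f,g\rangle$ for the average of $fg$ over types. Let $T=\lfloor\kappa\rfloor-1\ge2$. The states and their successors are:

- an initial state $o$, whose successors are all the types;
- each type $x$, whose successors are $(x,+1,1)$ and $(x,-1,1)$;
- outcome states $(x,y,j)$, $1\le j\le T-1$, whose successors are $o$ and the $T-1$ states $(x,y,\cdot)$.

The graph is strongly connected. All features vanish unless the current state is a type, so the transitions from other states are uniform. Under any policy, a cycle spends one step at $o$, one step at a uniformly chosen type, and a geometric time of mean $T$ in the outcome states.

**Condition number.** Take $f:\mathcal S\to[0,1]$ with stationary mean $p$. Up to an additive constant, $(\mathbf Zf)(s)$ is the expected sum of $f-p$ along a path from $s$ until it reaches $o$. The expected length of this path is at most $T+1$, so the expected sum lies in $[-p(T+1),(1-p)(T+1)]$. The coefficient $\tau(\mathbf Z)$ is the largest value of $\max\mathbf Zf-\min\mathbf Zf$ over such $f$. Thus $\tau(\mathbf Z)\le T+1\le\kappa$ for all parameters.

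**Features.** Partition the blocks into groups. For each group $\mathcal G$ and each choice $w$ of patterns on its blocks, introduce the policy feature
$$\phi_{\mathcal G,w}(x,a)=\mathbf 1\{x\in\mathcal G\}\,\frac{1+aw(x)}2.$$
Using a second, possibly different, partition, introduce the transition features
$$\psi_{\mathcal G,w}\big(x,a,(x,y,1)\big)=\mathbf 1\{x\in\mathcal G\}\,\frac{2+y(a-\beta w(x))}4,$$
where $\beta\in(0,1)$ solves $\sinh(\beta/2)=\Delta\sinh(1/2)$. All features take values in $[0,1]$. Unused coordinates of $\phi$ and $\psi$ are set to zero.

In each group, $\theta_\sigma$ selects the feature that agrees with $\sigma$ and gives it the coefficient $\log\frac{1+\Delta}{1-\Delta}<1$. The vector $\xi_\sigma$ does the same with coefficient $1$. The sparsity of each vector is the number of groups in its partition. By (1),
$$\mathbb E[a|x]=\Delta\sigma(x),\qquad\mathbb E[y|x,a]=\tanh\frac{a-\beta\sigma(x)}4=A\big(a-\Delta\sigma(x)\big),$$
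where
$$A=\frac{\sinh(1/2)}{\cosh(1/2)+\cosh(\beta/2)}\in\Big(\frac15,\frac14\Big).$$
The joint law of treatment and outcome is therefore
$$p_\sigma(a,y|x)=\tfrac14\big[1+\Delta\sigma(x)a+A(1-\Delta^2)ay\big]. \tag{9}$$
The outcome is uniform for every type, so the state transition matrix does not depend on $\sigma$. The law $\mathcal D_\sigma$ of a tuple depends on $\sigma$ only through (9). The types have total stationary probability $1/(T+2)<1/\kappa$.

**Regret.** For any stationary policy $\mu$, let $u(x)=\sum_aa\,\mu(a|x)$. Under $\xi_\sigma$, the mean outcome of type $x$ is $A(u(x)-\Delta\sigma(x))$. Let the reward $R_\sigma$ equal $y\sigma(x)$ at $(x,y,j)$ and zero elsewhere. With $B=AT/(T+2)\ge1/10$,
$$\mathrm{Reg}(\mu)\ge B\,\langle|u-\Delta\sigma|,1\rangle,\qquad\mathrm{Reg}_{R_\sigma}(\mu)=B\big(\Delta-\langle u,\sigma\rangle\big). \tag{10}$$

### 6.2. Sample Complexity

The following lemma limits what can be learned about $\sigma$.

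**Lemma 6.1.** *Let each block contain $L=2^b$ types, and let $\mathcal W$ be the rows of an $L\times L$ Hadamard matrix. Suppose (10) holds with some $B\ge1/10$. Suppose also that, for every block $i$, there are laws $\mathcal D^i_\sigma$ that do not depend on the $i$th pattern $\sigma_i$ and satisfy $\chi^2(\mathcal D_\sigma\|\mathcal D_\sigma^i)\le\omega$.*

*Draw $\sigma$ uniformly. If $m\omega\le\frac12\log L$, then every randomized rule mapping $m$ independent samples from $\mathcal D_\sigma$ to a policy satisfies*
$$\Pr\{\mathrm{Reg}\le\varepsilon\}\le2L^{-1/4},\qquad\Pr\{\mathrm{Reg}_{R_\sigma}\le\varepsilon\}\le\frac{L^{-1/4}}{30\varepsilon}.$$

**Proof.** Let $v$ be any $[-1,1]$-valued function of the type that is computed from the samples. Let $\langle\cdot,\cdot\rangle_i$ denote the average over block $i$. Parseval's identity gives $L^{-1}\sum_{w\in\mathcal W}\langle v,w\rangle_i^2\le1/L$.

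Fix the patterns outside block $i$, and change the law of the samples to $(\mathcal D_\sigma^i)^{\otimes m}$. Under this law $v$ is independent of $\sigma_i$, and the likelihood ratio has second moment at most $(1+\omega)^m\le L^{1/2}$. The Cauchy–Schwarz inequality then gives, under the original law,
$$\mathbb E|\langle v,\sigma_i\rangle_i|\le(L^{1/2}\cdot L^{-1})^{1/2}=L^{-1/4}.$$
Averaging over blocks yields $\mathbb E|\langle v,\sigma\rangle|\le L^{-1/4}$.

If $\mathrm{Reg}\le\varepsilon$, then (10) gives $\langle|u-\Delta\sigma|,1\rangle\le\Delta/4$. The function $v=\mathrm{sign}(u)$, with $\mathrm{sign}(0)=1$, then differs from $\sigma$ on at most a quarter of the types, so $\langle v,\sigma\rangle\ge1/2$. If $\mathrm{Reg}_{R_\sigma}\le\varepsilon$, then $\langle u,\sigma\rangle\ge30\varepsilon$. Markov's inequality, applied to $\mathrm{sign}(u)$ and to $u$, proves the two claims. □

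We now state the main result.

**Theorem 6.2.** *Under (3),*
$$m^*\asymp\frac{r\log n+\kappa\min\{r\log n,\ l\log N\}+\kappa\log(1/\delta)}{\varepsilon^2},\qquad m^*_{\rm mf}\asymp\frac{\kappa\,[r\log n+\log(1/\delta)]}{\varepsilon^2}.$$
*If in addition $\min\{n,N\}\ge\varepsilon^{-8}$, both formulas remain valid under the weaker requirement that $\Pr\{\mathrm{Reg}_R\le\varepsilon\}\ge1-\delta$ for each fixed reward $|R|\le1$, unknown to the learner.*

**Proof.** The upper bound on $m^*$ follows from Theorem 5.4, since $\hat\kappa\le\kappa$ and $K\le\min\{n,N\}$. For $m^*_{\rm mf}$, return any element of $\hat\Theta$ and use the first inequality in (8). We prove the lower bounds one term at a time.

*The confidence term.* Use the example with one type and $\mathcal W=\{+1,-1\}$. This requires two features of each kind and sparsity one. By (10), $\mathrm{Reg}_{R_\sigma}\le\varepsilon$ forces $\mathrm{sign}(u)=\sigma$, so a successful learner identifies $\sigma$.

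Each of the four probabilities in (9) is at least $5/48$, and changing $\sigma$ changes it by $\Delta/2$. Thus
$$\mathrm{KL}(\mathcal D_+\|\mathcal D_-)\le\chi^2(\mathcal D_+\|\mathcal D_-)\le10\Delta^2/\kappa.$$
The two error probabilities of any test between laws $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$ [15, Ch. 2]. Hence $4\delta\ge e^{-10m\Delta^2/\kappa}$. Since $\delta\le1/8$, every successful learner needs
$$m\ge c\kappa\log(1/\delta)/\varepsilon^2. \tag{11}$$

For the remaining terms, put $b_1=\lfloor\log_2(n/r)\rfloor$ and $b_2=\lfloor\log_2(N/l)\rfloor$. If $b_1<8$, then $r\le\sqrt n<256$, so $r\log n\le C$. Similarly, $b_2<8$ implies $l\log N\le C$. In each argument below, the claimed bound therefore follows from (11) when the chosen $b$ is less than $8$. We assume $b\ge8$, in which case Lemma 6.1 bounds the success probability by $1/2$.

*The term containing the minimum.* Use Hadamard patterns with
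$$b=\min\{b_1,b_2\},\qquad k=\min\{r\lfloor b_1/b\rfloor,\ l\lfloor b_2/b\rfloor\}.$$
For the policy, form at most $r$ groups of at most $\lfloor b_1/b\rfloor$ blocks. This uses at most $r2^{b_1}\le n$ features. For the transitions, form at most $l$ groups of at most $\lfloor b_2/b\rfloor$ blocks, which uses at most $N$ features. A single $\kappa$-conditioned structure thus has $(\xi_\sigma,\theta_\sigma)\in\Xi\times\Theta$ for every $\sigma$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, together with (3), we get
$$k\log L\ge\tfrac18\min\{r\log n,\ l\log N\}.$$

Define $\mathcal D_\sigma^i$ by deleting the term $\Delta\sigma(x)a$ from (9) for the types in block $i$. The resulting conditional probabilities are at least $3/16$, so the conditional $\chi^2$ divergence is at most $4\Delta^2/3$. The block has stationary probability less than $1/(k\kappa)$. Lemma 6.1 therefore applies with $\omega=2\Delta^2/(k\kappa)$, and a successful learner needs
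$$m>\frac{\kappa k\log L}{4\Delta^2}\ge\frac{c\kappa\min\{r\log n,\ l\log N\}}{\varepsilon^2}. \tag{12}$$

*The term without $\kappa$.* Take $b=b_1$ and $k=r$, with one block per group. Keep only the types as states, let every type be a successor of every type, and set $\psi=0$. The states are then i.i.d. uniform and $\mathbf Z=\mathbf I$. Keep $\phi$ and $\theta_\sigma$, and put $R_\sigma(x,a)=a\sigma(x)$. Then (10) holds with $B=1$. Making the action uniform on block $i$ defines $\mathcal D^i_\sigma$, with $\omega=\Delta^2/r$. Lemma 6.1 gives $m\ge cr\log n/\varepsilon^2$. Together with (11) and (12), this proves the formula for $m^*$.

*Model-free learners.* Return to the example with $b=b_1$, $k=r$ and one block per policy group. For each $\sigma$, form a separate structure whose only nonzero transition feature is $\psi_{\mathcal G,\sigma}$, where $\mathcal G$ contains all types. Its true transition parameter is the first unit vector, which belongs to $\Xi$. These structures differ only in $\psi$, so a model-free learner applies the same rule to all of them. The sample laws are still $\mathcal D_\sigma$. The first inequality in (12) therefore gives $m\ge c\kappa r\log n/\varepsilon^2$. Together with (11), this proves the formula for $m^*_{\rm mf}$.

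*Fixed rewards.* Bound (11) was proved using the fixed rewards $R_\sigma$. If $\min\{n,N\}\ge\varepsilon^{-8}$, then $L\ge\varepsilon^{-4}/2$ in each of the other arguments. The second bound of Lemma 6.1 is then below $1/2$, and the same conclusions follow. □

In the family used for (12), the matrix $\mathbf M_{\xi^*,\theta^*}$ is the same for all $\sigma$. The bound therefore holds even if this matrix is given to the learner.

The same family separates the two performance measures in [1]. For every reward that depends only on the state, reporting any fixed pair $(\xi_\sigma,\theta_\sigma)$ gives zero regret under the learned dynamics and requires no data. Making the regret small for these rewards under the true dynamics requires the number of samples in (12).

### 6.3. Data from a Single Trajectory

When the dynamics are known, an independent record of a persistent outcome gives fresh information about an earlier treatment decision. Consecutive records of the same outcome repeat that information. The next result shows that this difference removes the saving.

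**Proposition 6.3.** *Assume (3) and $n\ge256r$. Suppose the data are $m$ consecutive transitions of the stationary process. Any learner that achieves $\mathrm{Reg}\le\varepsilon$ with probability at least $7/8$ on all $\kappa$-conditioned structures needs $m\ge c\kappa r\log n/\varepsilon^2$. This holds even if $l=1$ and $\xi^*$ is known.*

**Proof.** Use the example with $b=b_1$, $k=r$ and one block per policy group. Replace the transition features by the single feature $(2+ya)/4$ at the types, with known coefficient $1$. Now $\mathbb E[y|x,a]=Aa$ with $A=\tanh(1/4)$. The agent's mean outcome is $A\Delta\sigma(x)$, so (10) still holds with $B\ge1/10$.

Let $J$ be the number of cycles met by the trajectory. Since $\pi^*(o)<1/\kappa$, we have $\mathbb EJ\le1+(m+1)/\kappa$. The timing of the cycles and the indices $j$ are independent of the labels $(x,a,y)$ and have a known law. The labels are i.i.d. across cycles, the law of $y$ given $a$ is known, and the actions at other states are uniform. The trajectory can therefore be simulated from $J$ independent pairs $(x,a)$ without knowing $\sigma$.

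Put $J_0=r\log L/(2\Delta^2)$, which is at least $24$. By Lemma 6.1 with $\omega=\Delta^2/r$, a rule using $\lfloor J_0\rfloor$ such pairs succeeds with probability at most $1/2$ for uniform $\sigma$. If $m\le\kappa J_0/8$, then $\mathbb EJ\le J_0/4$, so $\Pr\{J>J_0\}\le1/4$. The trajectory learner then succeeds with probability at most $3/4$. Since $J_0\ge cr\log n/\varepsilon^2$, the claim follows. □

## 7. Conclusion

We determined, up to universal constants and in the range (3), the number of i.i.d. tuples needed to learn a stationary policy that matches a sparse Boltzmann agent under the true dynamics. The condition number multiplies only the smaller of the policy and transition complexities. At constant confidence, using a transition model with $l\log N\le r\log n$ reduces the minimax sample size by a factor of order $\min\{\kappa,\ r\log n/(l\log N)\}$.

The minimax result assumes that both models are correctly specified and that the condition number is bounded over the parameter class. It does not cover policies that continue to learn after deployment. Algorithm 1 searches over sparse supports and computes stationary distributions, and we leave open whether a computationally efficient method can attain the same rate.
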